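# A Chevalley–Warning Theorem for Low-Degree Polynomials Modulo Composites

Claude

*Autonomous unpublished manuscript*

**In this paper**

- We study systems of $l$ congruences of degree $d$ in Boolean variables, modulo a fixed composite $m$.
- Every solvable system has a solution of weight polynomial in $l$, **with an exponent independent of $d$**.
- We derive consequences for learning, for coprime moduli, and for circuits with many modular gates.

## 1. Systems of modular polynomials

Fix $m\ge2$ with $r$ distinct prime factors, and let $l,d\ge1$.

- An *$(l,d)$-system* consists of congruences $P_i(x)\equiv v_i \pmod m$, $i=1,\dots,l$, of degree at most $d$ in $x\in\{0,1\}^n$.
- $c(\mathbf Z_m^l,d)$ is the least $c$ such that every solvable $(l,d)$-system has a solution of Hamming weight at most $c$.

Equivalently, $c(\mathbf Z_m^l,d)$ is the largest $n$ for which $\mathrm{AND}_n$ is a function of $l$ polynomials of degree $d$ modulo $m$. This parameter governs the consistency test and the magic sets in the learning algorithm of Chattopadhyay, Gavaldà, Hansen and Thérien [CGHT].

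## 2. Earlier work

- If $m$ is a prime power, the Chevalley–Warning argument gives $c=O(dl)$.
- If $d=1$, then $c=O(l)$ for every $m$; see [CGPT].
- In general $c$ is finite, by a Ramsey argument of Péladeau and Thérien [PT].
- The best general bound known to us comes from Tardos and Barrington [TB], as used in [CGHT]. It has the form $(2l)^{O(d^{r-1})}$. For $m=6$ and fixed $d$ it is of order $l^{d+1}$.
- The constant degree hypothesis of Barrington, Straubing and Thérien [BST] would give $c=O(l)$ for each fixed $d$. It is open for every $d\ge2$; see [Tom].

Thus the expected exponent of $l$ is 1, while the proved exponent grows with the degree, even modulo 6.

## 3. The result

**Theorem 1.** *There are constants $a=a(r)$ and $\gamma=\gamma(m)$ such that the following holds for*
$$c=(2d)^{\gamma d}\,l^{a}.$$
*Every solvable $(l,d)$-system has at least $2^{n-c}$ solutions, and has a solution of weight at most $c$.*

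This follows from a local–global principle.

**Theorem 2.** *With $c$ of the same form, every $(l,d)$-system has a decision tree of depth at most $c$ such that, on the subcube of each leaf, one of the following holds:*

- *the system is unsolvable modulo some prime power dividing $m$;*
- *the solutions modulo $m$ have density at least $2^{-c}$.*

Remarks:

- There is $\epsilon=\epsilon(m)>0$ such that, for large $n$, $\mathrm{AND}_n$ is not a function of $n^\epsilon$ polynomials of degree $\epsilon\log n/\log\log n$.
- The additive group of a finite commutative ring $\mathscr R$ of characteristic $m$ embeds in $\mathbf Z_m^l$ with $l\le\log_2|\mathscr R|$. So the Péladeau–Thérien constant of $\mathscr R$ is at most $(2d)^{\gamma d}(\log_2|\mathscr R|)^a$.
- A magic set supports a preimage of *every* value, and it admits no such bound. For $P=(x_1,\dots,x_{l-1},\sum_{|I|=d-1}z_I\prod_{i\in I}x_i)$, it must contain all $\binom{l-1}{d-1}$ variables $z_I$.

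## 4. Notation

Implied constants depend only on $m$.

We may assume that $m$ is squarefree. Indeed, give $P$ nonnegative integer coefficients. By Lucas' theorem, $P(x)\equiv0\pmod{p^j}$ if and only if $\binom{P(x)}{p^i}\equiv0\pmod p$ for all $0\le i<j$. On the cube these are integer polynomials of degree at most $p^id$. So $l$ and $d$ grow by constant factors.

- $p$ and $q$ denote distinct primes dividing $m$, and $\omega_q=\exp(2\pi i/q)$.
- A *$q$-phase of degree $d$* is a function $\omega_q^P$ with $\deg P\le d$.
- $\mu(X)$ is the density of $X$.
- A function is *$\Delta$-local* if it is a sum of functions of at most $\Delta$ coordinates each.
- A *$\Delta$-test*, for $\Delta\ge1$, is a $\{0,1\}$-valued function that is $\Delta$-local over $\mathbf F_p$.
- For $W:\mathbf F_q^n\to\mathbf C$, put $\widehat W(\lambda)=\mathbf E_y W(y)\omega_q^{-\lambda\cdot y}$ and $\partial_hW(y)=W(y+h)\overline{W(y)}$. The *weight* $|\lambda|$ is the size of the support of $\lambda$.
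- A *restriction* fixes some of the coordinates.

We use two extrapolation formulas. Quadratically spaced nodes are familiar from Špalek's dual polynomial for OR [Špa].

**Lemma 3.** *For each $N\ge1$ there are real numbers $\kappa_j,\beta_j$ such that:*

1. *$g(0)=\sum_{j=1}^N\kappa_jg(j^2)$ whenever $\deg g<N$, and $|\kappa_j|\le2$;*
2. *$g(0)=\beta_0g(1)+\sum_{j=1}^N\beta_jg(8j^2)$ whenever $\deg g\le N$, with $|\beta_0|\le2$ and $\sum_{j\ge1}|\beta_j|\le\frac12$.*

*Proof.* Lagrange interpolation gives
$$|\kappa_j|=\frac{2(N!)^2}{(N-j)!\,(N+j)!},\qquad \beta_0=\prod_j\frac{8j^2}{8j^2-1},\qquad|\beta_j|=\frac{|\kappa_j|}{8j^2-1}\le\frac2{7j^2}.\qquad\square$$

## 5. A template for the proof

Call a multilinear polynomial *$t$-wide* if it is constant or has $t$ pairwise disjoint monomials of top degree.

If a polynomial of degree $D$ is not $t$-wide, take a maximal disjoint family of top monomials. It contains fewer than $tD$ variables and meets every top monomial. Fixing these variables lowers the degree. Hence a decision tree of depth $rtD^2$ makes $r$ given polynomials of degree at most $D$ all $t$-wide. This is the Nisan–Smolensky argument; see [BdW].

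The following proposition lets us add the primes one at a time.

**Proposition 4.** *There is $C=C(m)$ with the following property. Let $K\ge Cd^2$ and $t\ge(2d)^{Cd}K^{124}$ be integers. Suppose that:*

- *$X\subseteq\{0,1\}^n$ is defined by any number of congruences of degree at most $d$ modulo $m/p$;*
- *$Y\subseteq\{0,1\}^n$ is nonempty, and its indicator over $\mathbf F_p$ is $t$-wide and has degree at most $K$.*

*Then $\mu(X)\le2^{-K}+2^{s}\mu(X\cap Y)$, where $s=s(K)=2^{O(d)}K^4$.*

*Proof of Theorems 1 and 2.* Let $Y_j$ be the solution set modulo the $j$-th prime $p$. Its indicator is $\prod_i(1-(P_i-v_i)^{p-1})$, of degree $O(dl)$. Choose $K_0=O(d^2l)$ that is at least $Cd^2$ and at least all these degrees. Put $K_j=K_{j-1}+s(K_{j-1})+1$. Then $K_r\le2^{O(d)}l^{4^r}$.

Take $t=\lceil(2d)^{Cd}K_r^{124}\rceil$, and make all the indicators $t$-wide with a tree of depth $rtK_0^2$. Consider a leaf at which no $Y_j$ is empty. On its subcube, Proposition 4 and induction give $\mu(Y_1\cap\dots\cap Y_j)\ge2^{1-K_j}$. This proves Theorem 2.

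The leaf containing a solution gives the count in Theorem 1, after enlarging $\gamma$. Finally, take a solution of minimum weight $k$, and set the variables outside its support to zero. The resulting system in $k$ variables has exactly one solution, so $1\ge2^{k-c}$. $\square$

## 6. An attempt

Proposition 4 is trivial if $Y$ is the whole cube. Otherwise its indicator $Q$ has degree $D$ with $1\le D\le K$. Fix disjoint top monomials $M_1,\dots,M_t$ of $Q$, and call them *blocks*.

**Lemma 5.** *For each $j$ and $x$ there is $u_j(x)\in\{0,1\}^{M_j}$ such that overwriting block $j$ of $x$ by $u_j(x)$ gives a point of $Y$. The choice can be made so that each event $u_j(x)=u$ is a $(p-1)D^2$-test.*

*Proof.* Name the variables of the block $x_1,\dots,x_D$. Let $Q_i$ be the coefficient of $x_{i+1}\cdots x_D$ in $Q$, a polynomial in the other variables. Then $Q_0$ is a nonzero constant, $Q_D=Q$, and $Q_i=Q_i|_{x_i=0}+x_iQ_{i-1}$.

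For $i=1,\dots,D$, set $x_i=0$ if this makes $Q_i$ nonzero, and set $x_i=1$ otherwise. By induction $Q_i\ne0$. Each of the $D$ decisions is a $(p-1)D$-test. $\square$

For $I\subseteq[t]$, let $\sigma_Ix$ be obtained by simultaneously overwriting each block $j\in I$ by $u_j(x)$. For $8N^2\le t$, define
$$A_iH(x)=\mathbf E_{|I|=i}H(\sigma_Ix),\qquad \mathcal N=\sum_{j=1}^N\beta_jA_{8j^2}.$$
Note that $\|\mathcal NH\|_\infty\le\frac12\|H\|_\infty$.

Suppose $H$ is a *real* polynomial of degree $N$. Then $A_iH(x)$ is a polynomial of degree at most $N$ in $i$, so Lemma 3 gives
$$H=\beta_0A_1H+\mathcal NH.$$
But $A_1H$ only reads $H$ on $Y$. If $H$ vanishes on $Y$, then $H=\mathcal NH$, and so $H=0$.

This is a version of an argument of Kothari, Kovacs-Deak, Wang and Yang [KKWY]. We would like to apply it to $H=1_X$.

## 7. A problem

The function $1_X$ may be a parity, which is far from every low-degree real polynomial. We will replace it by a smoothed function $H$. Two things must be shown.

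- **Tests cannot tell $H$ from $1_X$** (Sections 8–10). Iterating $\mathcal N$ produces $\Delta$-tests with $\Delta$ polynomial in $K$. The noise rate must be at least $(2d)^{-O(d)}\Delta^{-O(1)}$, so an induction on $d$ cannot afford a factor $\Delta$ at each step.
- **$H$ is locally a polynomial** (Section 11). Its degree $N$ must not depend on the noise rate, because $\Delta$ depends on $N$.

## 8. A correlation bound

The case $d=0$ of the next lemma is known. It is due to Chattopadhyay, Hatami, Lee, Lovett, Tal and Viola [CHL+] for $q=2$, and appears in [More] for other $q$. We adapt the proof of [CHL+] for completeness. The induction on $d$ is Bourgain's [Bou].

**Lemma 6.** *Let $Z$ be a $\Delta$-test on $\mathbf F_q^n$, let $R:\mathbf F_q^n\to\mathbf Z_{m/q}$ be $d$-local, and put $W=Z\omega_{m/q}^R$. Then*
$$|\widehat W(\lambda)|\le O(1)\exp\!\big(-|\lambda|/(2^{O(d+1)}\Delta^2)\big).$$

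*Proof.* **The case $d=0$.** Fix and rescale coordinates so that $\lambda$ is all ones on $k=\lfloor|\lambda|/\ell\rfloor$ groups of $\ell$ coordinates. Here $\ell$ is a large constant times $\Delta^2$. Work over $\mathbf F_p(\zeta)$, where $\zeta$ is a primitive $q$-th root of unity.

The functions on one group have the basis $\zeta^{\xi\cdot y}$, $\xi\in\mathbf F_q^\ell$. Put $h=\zeta^{\sum y_i}$ and $G=2\Delta+1$. For $0\le g\le G$, let $U_g$ be spanned by the characters for which $0$ occurs in $\xi$ more often than each other symbol, by a margin greater than $2(G-g)$. Then:

- the spaces $h^jU_G$, $0\le j<q$, are independent;
- multiplication by a function of one coordinate maps $U_g$ into $U_{g+1}$, for $g<G$;
- $V_0=\bigoplus_jh^jU_0$ has dimension at least $q^\ell/2$, by the choice of $\ell$.

Choose a set $\Omega$ of points on which $U_0$ interpolates uniquely. Let $C_g$ consist of the members of $U_g$ that vanish on $\Omega$, so that $U_g=U_0\oplus C_g$. For $1\le g\le G$, write $C_g=C_{g-1}\oplus B_g$ and put $V_g=\bigoplus_jh^jB_g$. Let $V_{G+1}$ be spanned by the characters with no unique most frequent symbol. The spaces $V_0,\dots,V_{G+1}$ are $h$-invariant, and their direct sum is the whole space.

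Give $V_0$ height $0$, and give $V_g$ height $g-\Delta-1$ for $g\ge1$. Multiplication by a function of $\delta\le\Delta$ coordinates raises height by at most $\delta$. It takes $V_0$ into $V_0\oplus\dots\oplus V_\delta$. Starting from $V_g$ with $g\ge1$, it can produce a component in $V_0$ only if $g+\delta>G$. So on entering or leaving $V_0$, the increase in height is at most $\delta-\Delta-1$.

Now decompose the functions on all $k$ groups into pieces $V_{g_1}\otimes\dots\otimes V_{g_k}$, adding heights. In each piece, *retain* the subspace obtained by replacing the first factor $V_0$ by $U_0$. If there is no such factor, retain the whole piece. The retained dimension is at most $(1/q+2^{-k})q^{k\ell}$.

For $u,v\in\mathbf F_q$ let
$$E=\{Z=1,\ \textstyle\sum y_i=u\}\cup\{Z=0,\ \sum y_i=v\}.$$
We claim that the retained functions span all functions on $E$. Each piece is spanned by products $(h^{\otimes k})^jf$ with $f$ retained. On $E$, the function $(h^{\otimes k})^j$ equals the $\Delta$-local function $\zeta^{jv}+(\zeta^{ju}-\zeta^{jv})Z$. Substitute this and expand into pieces. A component whose factors $V_0$ occupy the same positions is retained, because $U_0$ is mapped into $U_0\oplus C_\Delta$. Every other component has smaller height. The claim follows by induction on height.

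Thus $\mu(E)\le1/q+2^{-k}$. This says that the numbers $\Pr[Z=1,\sum y_i=u]$ differ by at most $2^{-k}$. Hence $|\widehat Z(\lambda)|\le q2^{-k}$.

**The induction step.** Put $m'=m/q$, and write $\widehat W(\lambda)^{m'}$ as an average over $m'$ independent inputs. Condition on the set $I$ of coordinates where they all agree, and on their values outside $I$. As functions on $\mathbf F_q^I$:

- the product of the copies of $Z$ is an $m'\Delta$-test;
- the sum of the copies of $R$ is $(d-1)$-local, since terms inside $I$ occur $m'$ times;
- the frequency is $m'\lambda|_I$, where $m'$ is a unit modulo $q$.

Each coordinate lies in $I$ independently with probability $q^{1-m'}$. So $\mathbf E\exp(-\theta|\lambda|_I|)\le\exp(-\theta q^{1-m'}|\lambda|/2)$ for $0\le\theta\le1$. Each step therefore loses a constant factor in the exponent. $\square$

## 9. Structural properties of derivatives

This section contains the main new step. For $W:\mathbf F_q^n\to\mathbf C$, define the *junta mass*
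$$\rho_k(W)=\max_{|J|\le k}\ \sum_{\operatorname{supp}\lambda\subseteq J}|\widehat W(\lambda)|^2 .$$
The best set $J$ for $\partial_hW$ depends on $h$. We remove this dependence at only logarithmic cost, using additive quadruples in the manner of Gowers [Gow].

Call $W$ *$(w,\delta)$-light* if, in every restriction of $W$, all Fourier coefficients of weight greater than $w$ have modulus at most $\delta$. We assume $\delta\le1$.

**Lemma 7.** *Let $W$ be $(w,\delta)$-light with $|W|\le1$. Let $(3/2)^L>k\ge1$ and $\theta=1/(8L+8)$. Then*
$$\mathbf E_h\,\rho_k(\partial_hW)\le2\big(\rho_{Lk+w}(W)+\delta\big)^\theta.$$

*Proof.* Call the left side $\alpha$. Let $J_h$ attain $\rho_k(\partial_hW)$. Let $g_h$ be the conditional expectation of $\partial_hW$ given the coordinates in $J_h$. Then $|g_h|\le1$, and
$$\alpha=\mathbf E_{y,y'}\,W(y')\overline{W(y)}\,\overline{g_{y'-y}(y)}.$$
Two applications of Cauchy–Schwarz give
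$$\alpha^4\le\mathbf E\ \overline{g_{h_1}(y)}\,g_{h_2}(y)\,g_{h_3}(y+h_1-h_3)\,\overline{g_{h_4}(y+h_1-h_3)},$$
where $y,h_1,h_2,h_3$ are independent and uniform, and $h_4=h_2+h_3-h_1$.

The last three factors depend only on the coordinates of $y$ in $I=J_{h_2}\cup J_{h_3}\cup J_{h_4}$. Averaging the first factor over the other coordinates yields
$$\alpha^8\le\mathbf E_{h_1,h_2,h_3}\sum_{\operatorname{supp}\lambda\subseteq J_{h_1}\cap I}|\widehat{\partial_{h_1}W}(\lambda)|^2 .$$

Give the pair $(h,\lambda)$ mass $q^{-n}|\widehat{\partial_hW}(\lambda)|^2$. The total mass is at most 1. Put $\beta=\alpha^8/2$. Call $(h,\lambda)$ *good* if $|\lambda|\le k$ and $\Pr[\operatorname{supp}\lambda\subseteq I\mid h_1=h]\ge\beta$. The good pairs have mass at least $\beta$.

Fix a good pair and any $S\subseteq\operatorname{supp}\lambda$. Whenever $S\subseteq I$, one of the three sets forming $I$ contains a third of $S$. Given $h_1$, each of $h_2,h_3,h_4$ is uniform. Hence
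$$\Pr_{h'}\big[\,|J_{h'}\cap S|\ge|S|/3\,\big]\ge\beta/3 .$$
Apply this repeatedly, with $S$ the part not yet covered. The union of $L$ independent sets $J_{h'}$ then contains $\operatorname{supp}\lambda$ with probability at least $(\beta/3)^L$.

By averaging, there is a single set $J$ with $|J|\le Lk$ such that
$$(\beta/3)^{L+1}\le\mathbf E_h\sum_{\operatorname{supp}\lambda\subseteq J}|\widehat{\partial_hW}(\lambda)|^2
=\sum_{\operatorname{supp}(\xi-\xi')\subseteq J}|\widehat W(\xi)|^2|\widehat W(\xi')|^2 .$$
For a vector $\nu$ on the complement of $J$, let $\pi(\nu)$ be the sum of $|\widehat W(\xi)|^2$ over all $\xi$ extending $\nu$. The right side equals $\sum_\nu\pi(\nu)^2$, which is at most $\max_\nu\pi(\nu)$.

If $|\nu|\le w$, then $\pi(\nu)\le\rho_{Lk+w}(W)$. If $|\nu|>w$, then $\pi(\nu)\le\delta^2$, because by Parseval $\pi(\nu)$ is the mean squared modulus of the coefficient at $\nu$ over the restrictions fixing $J$. So $(\alpha^8/6)^{L+1}\le\rho_{Lk+w}(W)+\delta$, and the lemma follows. $\square$

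**Lemma 8.** *Let $w,e\ge1$, let $(3/2)^L>w(L+1)^e$, and put $\theta=1/(8L+8)$. Suppose that $|W|\le1$, and that $W$ and its iterated derivatives of order less than $e$ are $(w,\delta)$-light. Then every polynomial $P$ over $\mathbf F_q$ of degree at most $e$ satisfies*
$$|\mathbf E\,W\omega_q^P|^{2^{e+1}}\le4\big(\rho_{w(L+1)^e}(W)+\delta\big)^{\theta^e}.$$

*Proof.* Put $u_0(W)=|\mathbf EW|^2$ and $u_j(W)=\mathbf E_hu_{j-1}(\partial_hW)$. These are powers of the Gowers norms. The left side is at most $u_e(W)$, by repeated Cauchy–Schwarz.

Let $k_j=w(L+1)^j$, $b_0=1$ and $b_j=3^{\theta^{j-1}}b_{j-1}$. Since $\theta\le1/16$, we have $b_j\le4$. We show that $u_j(W)\le b_j(\rho_{k_j}(W)+\delta)^{\theta^j}$ whenever $|W|\le1$ and the derivatives of order less than $j$ are light.

This is clear for $j=0$. For $j\ge1$, induction, concavity and Lemma 7 give
$$u_j(W)\le b_{j-1}\big(\mathbf E_h\rho_{k_{j-1}}(\partial_hW)+\delta\big)^{\theta^{j-1}}\le b_{j-1}\big(3(\rho_{k_j}(W)+\delta)^\theta\big)^{\theta^{j-1}}.\qquad\square$$

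## 10. Smoothing is invisible to tests

Define $\varphi:\mathbf F_q^n\to\{0,1\}^n$ by $\varphi(y)_i=y_i^{q-1}$, as in [LMS]. Take $y$ uniform, and obtain $y'$ by resampling each whole block $M_j$ independently with probability $\eta$. For $F$ on the Boolean cube, put
$$T_{q,\eta}F(x)=\mathbf E\,F\big(x\oplus\varphi(y)\oplus\varphi(y')\big),\qquad S_q=\sum_{j=1}^k\kappa_jT_{q,\,j^2/k^2}.$$
The $\kappa_j$ come from Lemma 3 with $N=k$. Products over $q$ range over the primes dividing $m/p$.

**Lemma 9.** *For every $\Delta$ there is $k\le(2d)^{O(d)}\Delta^{12}$ such that, for all $\Delta$-tests $Z$ and all $q$-phases $F_q$ of degree $d$ on $\{0,1\}^n$,*
$$\Big|\mathbf E\,Z\cdot\Big(\prod_qF_q-\prod_qS_qF_q\Big)\Big|\le2^{-2\Delta}.$$

*Proof.* Put $e=md$ and $w=(2d)^{C_1d}\Delta^8$, for a large integer $C_1$. Let $L$ be least as in Lemma 8, and put $k=w(L+1)^e+1$. Since $L=O(\log w+e\log2e)$ and $(\ln w)^e\le(2e)^e\sqrt w$, we have
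$$(16L+16)^e\le(2d)^{O(d)}\sqrt w. \tag{1}$$
In particular, $k$ has the stated size.

Replace the factors one at a time, and expand the other smoothed factors into shifted phases. The total error is at most $r(2k)^{r-1}$ times the largest value of
$$|\mathbf E\,(F-S_qF)W_0|.$$
Here $F$ is a $q$-phase of degree $d$, and $W_0=Z\omega_{m/q}^R$ with $\deg R\le d$.

Write $x=v\oplus\varphi(y)$ with $v$ uniform, so that $x$ is independent of $(y,y')$. Fix $v$. Then $F$ becomes a $q$-phase of degree $e$ in $y$. The function $W_0$ becomes a function $W$ as in Lemma 6. The operator $S_q$ becomes the corresponding combination $S$ of block resamplings on $\mathbf F_q^n$.

The operator $S$ is self-adjoint. It multiplies a character meeting $i$ blocks by $\sum_j\kappa_j(1-j^2/k^2)^i$, which equals 1 for $i<k$. Therefore
$$W'=\frac{W-SW}{2k+1}$$
has $\rho_{k-1}(W')=0$.

Also, $W'$ is a combination of translates of $W$ whose coefficients have total modulus at most 1. So each restriction of a derivative of $W'$ of order less than $e$ is such a combination of functions as in Lemma 6, with $2^e\Delta$ in place of $\Delta$. Thus Lemma 8 applies to $W'$ with $\delta\le O(1)\exp(-w/(2^{O(d)}\Delta^2))$. Together with (1), it gives
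$$|\mathbf E\,FW'|\le O(1)\exp\Big(-\frac{\sqrt w}{(2d)^{O(d)}\Delta^2}\Big),$$
with implied constants independent of $C_1$.

The total error is at most $r(2k+1)^r$ times this bound. For large $C_1$ it is below $2^{-2\Delta}$. $\square$

## 11. Smoothed phases are locally polynomial

A *block tree* is a decision tree that queries whole blocks and has leaf values of modulus at most 1. The next lemma uses the idea of Bogdanov and Viola [BV] that a biased polynomial can be recovered from its derivatives.

**Lemma 10.** *Let $F$ be a $q$-phase of degree $e$ on $\mathbf F_q^n$, with the coordinates partitioned into blocks. For every $b$ and every $0<\varepsilon<1$ there is a function $G$ such that:*

- *$G$ is $\varepsilon^{1-2^e}$ times an average of block trees of depth at most $eb$;*
- *$F-G$ has mean of modulus at most $\varepsilon$ under every restriction that fixes at most $b$ blocks.*

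*Proof.* Induct on $e$. For $e=0$ take $G=F$. For $e\ge1$, suppose that $G=0$ does not work. Then some assignment $u_0$ to a set $J$ of at most $b$ blocks has $\beta=\mathbf E_yF(u_0,y)$ with $|\beta|>\varepsilon$. For every assignment $u$ to $J$,
$$F(u,y)=\bar\beta^{-1}\,\mathbf E_h\,F(u,y)\overline{F(u_0,y+h)}.$$
The terms of degree $e$ in $y$ cancel, so each function averaged here is a phase of degree $e-1$ in $y$. Apply the induction hypothesis to each, with error $\varepsilon^2$, and query $J$ first. The error is at most $\varepsilon$, and the factor is at most $\varepsilon^{-1}\varepsilon^{2-2^e}$. $\square$

**Lemma 11.** *Let $\varepsilon=2^{-2K}$ and $e=md$. There is $N=2^{O(d)}K$ such that the following holds with $b=8N^2$. Let $H=\prod_qT_{q,\eta_q}F_q$, where the $F_q$ are $q$-phases of degree $d$ and $\eta_qt\ge6eb^2$. Then for each $x$ there is a polynomial $g$ of degree at most $N$ with*
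$$|A_iH(x)-g(i)|=O(\varepsilon)\qquad(0\le i\le b).$$

*Proof.* Put $\Lambda=\varepsilon^{-2^e}$, $N_0=\log_2(\Lambda^{r+1}/\varepsilon^2)$ and $N=rN_0$. Fix $x$. Generate a random $i$-set $I$ by choosing a random $b$-set $B\subseteq[t]$, and then $I\subseteq B$.

*Claim.* For each $q$ and $B$ there is a polynomial $R_{q,B}$ in the indicator vector of $I$, independent of $i$, such that:

- it has degree at most $N_0$ and modulus at most $\Lambda$;
- for every $i\le b$,
$$\Pr_{B,I}\big[\,|T_{q,\eta_q}F_q(\sigma_Ix)-R_{q,B}(I)|>2\varepsilon\,\big]\le\varepsilon\Lambda^{-r}.$$

Given the claim, take $g(i)=\mathbf E_B\mathbf E_{|I|=i}\prod_qR_{q,B}(I)$. By symmetrization this is a polynomial of degree at most $N$. Outside the exceptional events, the two products differ by $O(\varepsilon)$. The exceptional events contribute at most $r\varepsilon\Lambda^{-r}\cdot2\Lambda^r$. This proves the lemma.

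To prove the claim, we hide $B$ among the noisy blocks. Let $U$ consist of $B$ together with each other block independently with probability $\eta_q$. Given $U$, the set $B$ is a uniform $b$-subset of $U$.

For uniform $y$, define a function $F_{U,y}(u)$ of $\mathbf F_q$-valued variables on the blocks of $U$. It evaluates $F_q$ at the point equal to $x\oplus\varphi(y)\oplus\varphi(u)$ on $U$, and to $x$ elsewhere. It is a $q$-phase of degree $e$.

Let $\xi$ be an independent copy of the noise vector in the definition of $T_{q,\eta_q}$. Then
$$T_{q,\eta_q}F_q(\sigma_Ix)=\mathbf E\,F_{U,y}(u),$$
where $u$ is uniform on $U\setminus B$, and equals the Boolean vector $\varphi(y)\oplus\xi\oplus x\oplus\sigma_Ix$ on $B$.

By Lemma 10, we may replace $F_{U,y}$ here by $\Lambda$ times a random block tree of depth at most $eb$, with error at most $\varepsilon$. The distribution of the tree depends only on $(U,y)$.

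Abort the tree, with output 0, when it tries to query more than $N_0$ blocks of $B$. Let $R_{q,B}(I)$ be $\Lambda$ times the expected output. With all other randomness fixed, the output is computed by a decision tree of depth $N_0$ in the bits $[j\in I]$. This gives the bounds on degree and modulus.

By Chernoff's bound, $|U|\ge3eb^2$ except with probability $2^{-N_0-1}$. Fix such a $U$, together with $y$, $\xi$, the tree, and uniform values for all blocks. Reveal membership in $B$ and $I$ as blocks are queried. Each new block lies in $B$ with conditional probability at most $b/(|U|-eb)$. So the tree aborts with probability at most
$$\Big(\frac{eb\cdot b}{|U|-eb}\Big)^{N_0+1}\le2^{-N_0-1}.$$
The expected error from aborting is therefore at most $\Lambda2^{-N_0}=\varepsilon^2\Lambda^{-r}$. Markov's inequality proves the claim. $\square$

## 12. The attempt repaired

*Proof of Proposition 4.* Take $\varepsilon,e,N,b$ from Lemma 11. Put $n_0=2Kb$ and $\Delta=pn_0D^2$, and take $k$ from Lemma 9. Then
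$$b\le2^{O(d)}K^2,\qquad\Delta\le2^{O(d)}K^5,\qquad k\le(2d)^{O(d)}K^{60}.$$
So $t\ge6eb^2k^2$ when $C$ is large. Hence Lemma 11 applies to every noise rate occurring in $S_q$.

By orthogonality of characters, $1_X$ is an average of products $\prod_qF_q$ of phases of degree $d$. Let $H$ be the same average of the products $\prod_qS_qF_q$. Put $\Gamma=(2k)^r$, so that $\|H\|_\infty\le\Gamma$. Lemmas 11 and 3 give
$$\|H-\beta_0A_1H-\mathcal NH\|_\infty=O(\Gamma\varepsilon).$$
Since $\mathcal N$ has norm at most $\frac12$, iterating $2K$ times gives
$$\Big\|H-\beta_0\sum_{i<2K}\mathcal N^iA_1H\Big\|_\infty=O(\Gamma\varepsilon). \tag{2}$$

The expression subtracted in (2) is a combination of functions $H\circ\tau$, with coefficients of total modulus at most 4. Each $\tau$ is a composition of maps $\sigma_I$ with fixed sets $I$. It overwrites at most $n_0$ blocks, counted with repetition. Its last step overwrites a single block, so its image lies in $Y$. Each point has at most $2^{n_0D}$ preimages, and therefore
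$$\mathbf E\,1_X\circ\tau\le2^{n_0D}\mu(X\cap Y). \tag{3}$$

A *history* of $\tau$ records the initial values of the affected blocks and all values written. There are at most $2^{2n_0D}\le2^\Delta$ histories. For each history, consider the condition that a point is the output of a run with that history. This condition prescribes the affected blocks, and imposes at most $n_0$ tests from Lemma 5 on the other coordinates. So it is a $\Delta$-test $Z$.

The output and the history determine the input. Hence $\mathbf E\,f\circ\tau=\sum_Z\mathbf E\,Zf$ for every $f$, where the sum is over histories. Lemma 9 now gives
$$|\mathbf E\,H\circ\tau-\mathbf E\,1_X\circ\tau|\le2^{-\Delta},\qquad|\mathbf EH-\mu(X)|\le2^{-\Delta}. \tag{4}$$

Combining (2), (3) and (4),
$$\mu(X)\le2^{n_0D+2}\mu(X\cap Y)+O(2^{-\Delta}+\Gamma2^{-2K}).$$
Here $\Delta\ge2K$ and $\log\Gamma=O(d\log2d+\log K)$. Since $K\ge Cd^2$, the error is at most $2^{-K}$ for large $C$. Finally, $n_0D+2\le2^{O(d)}K^4$. $\square$

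## 13. Consequences

**Corollary 12 (consistency).** *Let $f$ and $g$ be computed by degree-$d$ polynomials over $\mathbf Z_m^l$ with accepting sets, and put $c=(2d)^{\gamma d}(2l)^a$. If $f\ne g$, then they differ on an input of weight at most $c$, and on at least a $2^{-c}$ fraction of all inputs.*

*Proof.* Take a point where they differ, and apply Theorem 1 to the joint level set of the two polynomials through it. $\square$

Thus the consistency test of [CGHT] needs at most $(n+1)^c$ membership queries.

The next corollary extends the theme of Gopalan, Lovett and Shpilka [GLS] from single polynomials over prime fields to systems with composite moduli.

**Corollary 13 (coprime moduli).** *Fix coprime $m_1,m_2$. Suppose that, for each $i$, $f$ is a function of $l$ polynomials of degree $d$ modulo $m_i$. Then $f$ has a decision tree of depth $(2d)^{O(d)}l^{O(1)}$.*

*Proof.* Use the parameters of Section 5 for $m=m_1m_2$, and put $t'=t+rtK_0^2$. Given $x$, consider its level set modulo $m_1$. Fix at most $rt'K_0^2$ bits as in $x$, so that the indicator for each prime becomes $t'$-wide.

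Let $x'$ be any point of this subcube. Fix at most $rtK_0^2$ more bits as in $x'$, so that the indicators of its level set modulo $m_2$ become $t$-wide. The first indicators remain nonzero and $t$-wide. So the two level sets meet, as in Section 5, and $f(x')=f(x)$.

Thus $f$ has certificate complexity at most $rt'K_0^2$. Decision tree depth is at most the square of certificate complexity [BdW]. $\square$

Chattopadhyay and Hansen [CH] showed that $\mathrm{AC}^0$ circuits with $s$ $\mathrm{MOD}_m$ gates need size $n^{\Omega((\log n)^{1/(r-1)}/s)}$ to compute Majority. Polynomially many special gates have been handled for other hard functions [LS]. We obtain such a bound for Majority.

**Corollary 14 (circuits).** *There is $\epsilon=\epsilon(m)>0$ such that constant-depth AND/OR/NOT circuits with $n^\epsilon$ additional $\mathrm{MOD}_m$ gates need size $n^{\Omega(\log n/\log\log n)}$ to compute Majority. The modular gates may be placed anywhere and may have any accepting sets. The implied constant may depend on the depth.*

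*Proof.* We use Håstad's multi-switching lemma [Hås], in the form given in [ST]. Take $S$ CNFs or DNFs of width $d$, and a random restriction leaving each variable free with probability $\eta$. Except with probability $S^{\lceil T/d\rceil}O(\eta d)^T$, there is a decision tree of depth $T$ at whose leaves all the formulas have decision tree depth at most $d$.

Let the circuit have depth $h$, and put $d=\lfloor\epsilon\log n/\log\log n\rfloor$. Suppose its size is at most $n^{d/(8h)}$. For each input, record the output and the residues of the sums entering the modular gates. The most common record occurs on a set $X$ of density $2^{-O(n^\epsilon)}$. Replace the modular gates by their values under this record. By induction through the circuit, $X$ is exactly the set where the modified circuit reproduces the record.

Apply the lemma $h$ times, with $\eta=n^{-1/(4h)}$ and $T=\lceil\sqrt n\,\rceil$, following a random path of each tree. By Chernoff's and Azuma's inequalities, the following hold except with probability $2^{-\Omega(\sqrt n)}$:

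- all gates have decision tree depth at most $d$;
- at least $n^{3/4}/3$ variables are free;
- the numbers of fixed zeros and fixed ones differ by at most $n^{3/4}/10$.

A uniform point of this random subcube is uniform in the cube. So for $\epsilon<1/2$, some such subcube meets $X$. There, $X$ is the solution set of a system of at most $n^\epsilon+1$ congruences of degree $d$.

For small $\epsilon$, Theorem 1 gives a solution with at most $\sqrt n$ free ones. After complementing the variables, it also gives one with at most $\sqrt n$ free zeros. Majority differs on these two points, but the circuit does not. $\square$

## 14. Conclusion

What was shown:

- Modulo any fixed $m$, a solvable system of $l$ congruences of degree $d$ has a Boolean solution of weight $(2d)^{O(d)}l^{O(1)}$.
- If the system is unsolvable, a decision tree of that depth exhibits a single prime power as the obstruction at each leaf.

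What remains open:

- Our exponent $a(r)$ is large and has not been optimized. Can it be 1, as the constant degree hypothesis predicts?
- Can the dependence on $d$ be made subexponential? This would give superlogarithmic degree lower bounds modulo composites.
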